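# Control of All Weights in Deep Learning with One Added Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that one exponential neuron added to the output of a deep network can steer ordinary gradient descent from almost any initialization exactly to almost any prescribed weights. The result holds for fully connected networks of any depth and any widths of at least two, with sigmoid, tanh, softplus, SiLU or GELU activations, on almost every set of three or more training inputs. The only constraint is that first-layer updates stay in the span of the inputs, and it disappears once there are more inputs than input dimensions. Hence training has no other conserved quantity, however over-parameterized the network is. For an arbitrary analytic architecture that starts with a sigmoid or tanh layer, we prove that one neuron and $d+2$ generic inputs in $\mathbb R^d$ can approximate whatever gradient flow on any data could produce. Both results follow from a new tool, the scanning condition, which converts identifiability of a network into controllability of its training. We also show that control fails for ReLU networks on an open set of initializations.

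## 1 Introduction

Liang et al. (2018) and Kawaguchi and Kaelbling (2020) showed that exponential neurons added to the output of a network remove all suboptimal local minima. Kawaguchi and Kaelbling also showed that this does not make training succeed: the added parameters can diverge while the original weights stay at a poor point. They observed that the neurons affect those weights only by changing the residual that is backpropagated. They suggested going beyond pure gradient descent, with an outer procedure that monitors the added neurons.

This leaves a basic question. *If an added neuron may be driven in any way, while the original weights follow plain backpropagation, where can the weights be taken?* The answer limits every method that acts through the residual, including added output neurons, modified losses, label noise and reordering of the data.

One might expect the answer to be "not far". With $m$ samples and one output, a model that is linear in its parameters never leaves an $m$-dimensional affine space. Linear and ReLU networks are confined by conservation laws (Du et al., 2018; Marcotte et al., 2023). Existing descriptions of all such constraints mostly concern shallow networks, and they allow every possible input rather than one training set (Marcotte et al., 2023; Zhao et al., 2025).

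We prove that deep networks with the common smooth activations behave in the opposite way. Three training inputs suffice to set every weight above the first layer, and $d+1$ inputs suffice to set every weight, independently of the size of the network. In particular, from almost every initialization, one neuron can bring the original network arbitrarily close to its optimal loss. The strength that the neuron needs depends on the loss barrier to be crossed, and not on the distance to be traveled. In a wide network, an arbitrarily weak neuron can therefore decide which solution training finds.

## 2 Control of all weights

Section 2.1 defines the problem. Sections 2.2 and 2.3 state the results for fully connected networks and for arbitrary architectures. Section 2.4 discusses their scope.

### 2.1 Problem description

Let $(x_i,y_i)_{i=1}^m$ be a dataset with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^{d_y}$, and write $\bar x=(x,1)$. We consider networks with a dense first layer,
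$$f(x;\theta)=F(V\bar x,\varphi),\qquad \theta=(V,\varphi)\in\mathbb R^P,\quad V\in\mathbb R^{n\times(d+1)},$$
where $F$ is real analytic and $\varphi$ collects all other parameters. The original and modified objectives are
$$L(\theta)=\frac1{2m}\sum_{i=1}^m\|f(x_i;\theta)-y_i\|^2,$$
$$\tilde L(\theta,a,w)=\frac1{2m}\sum_{i=1}^m\|f(x_i;\theta)+a\,e^{w\cdot x_i}-y_i\|^2+\lambda\|a\|^2 .$$
This is the objective of Kawaguchi and Kaelbling for the squared loss, with one neuron shared by all outputs and with zero bias. A *schedule* is a finite sequence $(a_t,w_t)_{t<T}$. Under a schedule, the original weights follow gradient descent:
$$\theta_{t+1}=\theta_t-\eta\nabla_\theta\tilde L(\theta_t,a_t,w_t).\tag{1}$$

Every update is a combination of the vector fields $X_{x,k}(\theta)=\nabla_\theta f_k(x;\theta)$ at the training inputs. It therefore lies in
$$S=\{(\Delta V,\Delta\varphi):\text{ the rows of }\Delta V\text{ lie in }\operatorname{span}(\bar x_1,\dots,\bar x_m)\}.$$
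For generic inputs, $S=\mathbb R^P$ when $m\ge d+1$.

For a set $\mathcal X$ of inputs, let $\mathrm{Lie}_{\mathcal X}(\theta)$ be the span at $\theta$ of the fields $X_{x,k}$ with $x\in\mathcal X$ and all their iterated Lie brackets. We omit the subscript for the training inputs. The *orbit* of a point under a family of fields is the set reached by following finitely many of their flows, forward or backward. "Almost every" refers to Lebesgue measure.

### 2.2 Result for fully connected networks

**Assumption 1** *(Common smooth activations).* The network is fully connected, with biases, $H\ge1$ hidden layers and an affine output layer. The input dimension and the hidden widths are at least two. The activation $\sigma$ is real analytic on $\mathbb R$, and $1,\sigma,\sigma'$ are linearly independent over the polynomials.

**Theorem 1.** *Let Assumption 1 hold, and let $m\ge3$. For almost every $(x_1,\dots,x_m)$ there is a closed set $Z\subset\mathbb R^P$, of codimension at least two in every translate of $S$, such that the following hold for all labels.*

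1. *$\mathrm{Lie}(\theta)=S$ for every $\theta\notin Z$.*
2. *Let $\theta_0,\theta^*\notin Z$ with $\theta^*-\theta_0\in S$. For every sufficiently small $\eta>0$, there is a schedule with $\theta_T=\theta^*$.*
3. *If, in addition, some path from $\theta_0$ to $\theta^*$ in $\theta_0+S$ has $L<\epsilon^2$ throughout, the schedule can be chosen with $\|a_te^{w_t\cdot x_i}\|\le C\epsilon$ for all $t$ and $i$. The constant $C$ depends only on the inputs.*

The proof is in Section 4. Sigmoid, tanh, softplus, SiLU and GELU all satisfy Assumption 1 (Example 1).

For $m\ge d+1$, the complement of $Z$ is dense and $S=\mathbb R^P$. Thus every $\theta_0\notin Z$ can be brought to a loss arbitrarily close to $\inf L$, whether or not the data are realizable. The theorem also determines all conserved quantities.

**Corollary 1.** *In the setting of Theorem 1, let $Q$ be a $C^1$ function on an open subset of $\mathbb R^P$. Suppose that the gradient flow of $L$ conserves $Q$ for all labels in some nonempty open set. Then $\nabla Q\perp S$. If $m\ge d+1$, then $Q$ is locally constant.*

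### 2.3 Result for arbitrary architectures

General architectures can have conservation laws, so not every point is reachable. The natural benchmark is the orbit $\mathcal O(\theta_0)$ under the fields $X_{x,k}$ for *all* $x\in\mathbb R^d$. It contains every point that gradient flow can reach from $\theta_0$ using any finite sequence of datasets and smooth losses, with any added neurons that do not depend on $\theta$.

**Assumption 2** *(On the first layer only).* $F(z,\varphi)=N(\sigma(z),\varphi)$, where $\sigma$ is the sigmoid or tanh, and $N$ is real analytic on all of $\mathbb R^n\times\mathbb R^{d_\varphi}$.

The map $N$ may contain convolutions, skip connections, softmax attention, and normalization with a positive stabilizing constant.

**Theorem 2.** *Let Assumption 2 hold. For almost every $(x_1,\dots,x_m)$ and almost every $\theta_0$, the following hold for all labels.*

1. *If $m\ge d+1$, then $\mathrm{Lie}(\theta_0)=\mathrm{Lie}_{\mathbb R^d}(\theta_0)$.*
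2. *If $m\ge d+2$, $\theta^*\in\mathcal O(\theta_0)$ and $\delta>0$, then for every sufficiently small $\eta>0$ there is a schedule with $\|\theta_T-\theta^*\|<\delta$.*

The proof is in Appendix C.

### 2.4 Scope and effect of over-parameterization

Neither theorem restricts the ratio of $P$ to $m$. When $P\gg md_y$, the available gradients at any one point span only a small part of the parameter space, and the remaining directions come from Lie brackets. The bound $m\ge d+1$ for controlling all weights is exact, since $S\neq\mathbb R^P$ for $m\le d$.

These are reachability results. The added neuron is scheduled rather than trained by its own gradient, and we give no bound on $T$. We do not obtain an efficient training algorithm: finding a schedule that leads to a global minimum is at least as hard as finding that minimum.

## 3 Scanning condition beyond fully connected networks

The mechanism behind both theorems is as follows. Train on one input $x$ and watch another input $x'$. The pre-activation vector $V\bar x'$ moves at a speed proportional to $\kappa=\bar x\cdot\bar x'$, while the motion of the upper layers does not depend on $\kappa$. For large $\kappa$, the second input therefore scans a whole line of pre-activations before the upper layers have moved. It acts like a continuum of inputs. The relevant determinants are polynomials in $\kappa$, so a conclusion for large $\kappa$ holds for all but finitely many $\kappa$.

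Below, the *partial derivatives* of $F$ are its $\mathbb R^{d_y}$-valued first derivatives in the coordinates of $(z,\varphi)$. We write $F_c=c\cdot F$ for $c\in\mathbb R^{d_y}$.

**Definition** *(Scanning condition).* $F$ satisfies the scanning condition if there is $c$ such that the following holds for almost every $(z_0,z_1,\varphi)$. Every family of partial derivatives of $F$ that is linearly independent over $\mathbb R$, as functions of $z$ at this $\varphi$, is linearly independent over $\mathbb R[r]$ on the line $z=z_1+r\nabla_zF_c(z_0,\varphi)$.

**Theorem 3.** *Let $F$ satisfy the scanning condition. Then there is a real analytic function $B\not\equiv0$ with the following property. If*
$$B(\|\bar x\|^2,\ \bar x\cdot\bar x',\ V\bar x,\ V\bar x',\ \varphi)\neq0$$
*and $(A,\alpha)\in\mathbb R^P$ is orthogonal to $\mathrm{Lie}_{\{x,x'\}}(V,\varphi)$, then*
$$\partial_zF(z,\varphi)\,A\bar x'+\partial_\varphi F(z,\varphi)\,\alpha=0\qquad\text{for all }z\in\mathbb R^n.\tag{2}$$

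Orthogonality to the gradients at $x'$ gives (2) at the single point $z=V\bar x'$. The brackets extend it to every $z$.

The map $(x,x')\mapsto(\|\bar x\|^2,\bar x\cdot\bar x')$ is analytic and its image has an interior point. Hence, for almost every pair of inputs, $B$ is a nonzero function of its last three arguments.

Theorem 3 is proved in Appendix A, and the next lemma in Appendix B.

**Lemma 1.** *Each of Assumptions 1 and 2 implies the scanning condition. Under Assumption 1, moreover, all partial derivatives of $F$ are linearly independent functions of $z$ for almost every $\varphi$.*

## 4 Application of the scanning condition for control of all weights

We use three classical facts. For the first two, see Agrachev and Sachkov (2004).

- **(F1)** (Nagano, 1966; Sussmann, 1973.) An orbit of a family of analytic vector fields is a connected immersed analytic submanifold. Its tangent space at each point is the Lie span. In particular, the dimension of the Lie span is constant on orbits.
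- **(F2)** (Chow, 1939; Sussmann, 1973.) Suppose the Lie span is the whole tangent space at every point of a connected manifold. Then any two points are joined inside it by a concatenation of flows. The concatenation can be chosen so that its endpoint has surjective derivative with respect to the signed flow times.
- **(F3)** On a connected analytic manifold, the common zero set of analytic functions, not all zero, is closed and null. It is a countable union of connected analytic submanifolds of positive codimension. A closed set covered by countably many submanifolds of codimension at least two does not disconnect a connected manifold.

We also use the following *sweeping principle*. If a hypersurface $\Sigma$ lies in a null set that is invariant under the local flow of a field $Y$, then $Y$ is tangent to $\Sigma$. Otherwise, the flow would sweep $\Sigma$ across an open set.

The next lemma shows that one neuron can imitate any concatenation of flows.

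**Lemma 2.** *Let the inputs be distinct. Let $\Psi(\tau)$ be the endpoint of a concatenation of flows of fields $X_{x_i,k}$ from $\theta_0$, with signed times $\tau$. Suppose that $L<\epsilon^2$ along the trajectory for $\tau=\tau^*$. Then for $\tau$ in a closed ball around $\tau^*$ and all small $\eta$, there are schedules with $\|a_te^{w_t\cdot x_i}\|\le C\epsilon$ whose endpoints are continuous in $\tau$ and converge uniformly to $\Psi(\tau)$ as $\eta\to0$. The constant $C$ depends only on the inputs.*

*Proof.* Choose $w$ such that the numbers $w\cdot x_i$ are distinct. The Vandermonde matrix $(e^{jw\cdot x_i})_{i,j\le m}$ is invertible. Hence every $v=(v_1,\dots,v_m)\in(\mathbb R^{d_y})^m$ can be written as
$$v_i=\frac1m\sum_{j=1}^m a_j(v)\,e^{jw\cdot x_i},$$
with linear maps $a_j$ whose norms depend only on the inputs.

Consider a stage that follows $X_{x_i,k}$ for signed time $\tau_s$. Fix a large $R$, let $e_{i,k}$ be the corresponding coordinate vector, and put
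$$v(\theta)=\big(y_l-f(x_l;\theta)\big)_{l\le m}-\frac{m\tau_s}{R}\,e_{i,k}.$$
Run (1) for $\lfloor R/\eta\rfloor$ steps, cycling through $j=1,\dots,m$, with $w_t=jw$ and $a_t=a_j(v(\theta_t))$. The average of the $m$ fields $-\nabla_\theta\tilde L$ used in a cycle is exactly $(\tau_s/R)X_{x_i,k}$. So each cycle is an Euler step of length $m\eta$ for that field, up to an error $O(\eta^2)$.

The iterates therefore converge to the concatenated trajectory as $\eta\to0$, uniformly for $\tau$ near $\tau^*$. They are continuous in $\tau$, since the number of steps does not depend on it. For small $\eta$ they stay in $\{L<\epsilon^2\}$. If $R$ is chosen so that $m|\tau_s|/R\le\epsilon$, then $\|v\|\le(\sqrt{2m}+1)\epsilon$, which gives the amplitude bound. ∎

*Proof of Theorem 1.* Let $Z=\{\theta:\mathrm{Lie}(\theta)\ne S\}$. This is the common zero set of analytic minors, and by (F1) it is invariant under the flows. The fields are unchanged by translations in $S^\perp$, so it suffices to study $Z$ inside $S$. We show by induction on the depth $H$ that it has codimension at least two.

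If $m>d+1$, keep only $d+1\ge3$ inputs. Generically this preserves $S$, and it can only enlarge $Z$. So we may assume that the $\bar x_i$ are linearly independent and that all $G_{ik}=\bar x_i\cdot\bar x_k$ are nonzero. Then $z_i=V\bar x_i$ and $\varphi$ are coordinates on $S$.

*Step 1: $Z$ is null.* By Theorem 3 and Lemma 1, for each $k\ne i$ there is a nonzero analytic function $B_{ki}(z_k,z_i,\varphi)$ such that
$$B_{ki}\ne0\ \text{ and }\ (A,\alpha)\perp\mathrm{Lie}(\theta)\quad\Longrightarrow\quad A\bar x_i=0,\ \ \alpha=0.\tag{3}$$
Here we have multiplied $B$ by a nonzero minor in $\varphi$ that certifies independence of the partial derivatives. Where all $B_{ki}$ are nonzero, the only vector of $S$ orthogonal to $\mathrm{Lie}(\theta)$ is zero. Thus $Z$ is null.

*Step 2: a hypersurface in $Z$ cannot involve the first layer.* Suppose that $Z$ contains an analytic hypersurface $\Sigma$ of $S$. By the sweeping principle, all fields $X_{x_i,k}$ are tangent to $\Sigma$, and hence so are their brackets. The normal $(A,\alpha)\in S$ of $\Sigma$ is therefore orthogonal to $\mathrm{Lie}(\theta)$.

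Write $A=\sum_j\nu_j\bar x_j^\top$. Then $\nu_j$ is the component of the conormal along the coordinate $z_j$, and $A\bar x_k=\sum_jG_{jk}\nu_j$.

Suppose that $A\bar x_i\ne0$ on an open piece of $\Sigma$. By (3), this piece lies in $\{B_{ki}=0\}$ for every $k\ne i$. That null set is invariant under translations of $z_j$ for $j\notin\{i,k\}$, so the sweeping principle gives $\nu_j=0$ for these $j$. Since $m\ge3$, varying $k$ gives $\nu_j=0$ for all $j\ne i$, and hence $\nu_i\ne0$.

Now $A\bar x_k=G_{ik}\nu_i\neq0$ for any $k\ne i$. The same argument with $k$ in place of $i$ gives $\nu_i=0$, a contradiction. Hence $A=0$ on $\Sigma$.

*Step 3: removing the first layer.* By Step 2, $\Sigma$ is locally the product of an open set in $(z_1,\dots,z_m)$ and a hypersurface $\Sigma'$ in the space of $\varphi$. Write $F(z,\varphi)=\hat f(\sigma(z);\varphi)$, where $\hat f$ is the network with its first hidden layer removed. The fields $\nabla_\varphi\hat f_k(h;\varphi)$ are tangent to $\Sigma'$ for all $h$ in a set with nonempty interior. By analyticity, they are tangent for all $h\in\mathbb R^n$.

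If $H=1$, then $\hat f$ is an affine model whose gradients span the whole parameter space, a contradiction. If $H>1$, apply the induction hypothesis to $\hat f$ with $n+1\ge3$ generic inputs. Its Lie span is the whole parameter space outside a set of codimension at least two, and hence at some point of $\Sigma'$. This again contradicts tangency.

So $Z$ contains no hypersurface, and (F3) gives the codimension bound and statement 1.

*Step 4: steering.* Statement 2 follows from statement 3 by taking the straight segment and a large $\epsilon$. For statement 3, let $U$ be the component of $\{L<\epsilon^2\}\cap(\theta_0+S)$ that contains the path. By (F3), $U\setminus Z$ is connected. By (F2), there is a concatenation inside it with $\Psi(\tau^*)=\theta^*$ and with $D\Psi(\tau^*)$ mapping onto $S$.

Restrict $\tau$ to a small ball of dimension $\dim S$ that $\Psi$ maps diffeomorphically onto a neighborhood of $\theta^*$ in $\theta_0+S$. The endpoint maps of Lemma 2 are continuous, take values in $\theta_0+S$, and converge uniformly to $\Psi$. By Brouwer's theorem, they attain $\theta^*$ for all small $\eta$. ∎

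*Proof of Corollary 1.* The gradient $\nabla L$ is affine in the labels. Differentiating $\nabla Q\cdot\nabla L=0$ in them gives $\nabla Q\cdot X_{x_i,k}=0$. By (F2) and (F3), $Q$ is constant on every small ball of a translate of $S$, after $Z$ is removed. By continuity, it is constant on the whole ball. ∎

## 5 Failure mode of controlling the weights

Theorem 1 excludes some initializations, some inputs and some activations. Each kind of exclusion is necessary. Consider the network $f(x;\theta)=c+\sum_ju_j\sigma(v_j\cdot\bar x)$ under
$$\dot\theta=-\sum_ir_i(t)\nabla_\theta f(x_i;\theta),$$
with arbitrary locally bounded residuals $r_i(t)$. This covers any number of added neurons. The conservation laws below are of known types (Du et al., 2018; Zhao et al., 2023).

**Theorem 4.**

1. *For analytic $\sigma$, two neurons with equal $(u_j,v_j)$ remain equal.*
2. *Let $\sigma$ be the sigmoid or tanh, and let the $\bar x_i$ be pairwise orthogonal. Then $u_j^2/2-\sum_i\Gamma(v_j\cdot\bar x_i)/\|\bar x_i\|^2$ is conserved, where $\Gamma'=\sigma/\sigma'$.*
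3. *Let $\sigma$ be the ReLU, let $m=d+2$, and let the width be at least $m$. There are labels, an open set of inputs and an open set of initializations for which $\inf L=0$ but $L(\theta(t))\ge1/(4m)$ for all residuals and all $t$.*

*Proof.* With $z_{ij}=v_j\cdot\bar x_i$, the dynamics are
$$\dot u_j=-\sum_ir_i\sigma(z_{ij}),\qquad \dot v_j=-u_j\sum_ir_i\sigma'(z_{ij})\bar x_i.$$
Statement 1 follows from uniqueness of solutions. In statement 2 we have $\dot z_{ij}=-u_jr_i\sigma'(z_{ij})\|\bar x_i\|^2$, and the claim follows by differentiation.

For the ReLU, $z\sigma'(z)=\sigma(z)$ under any convention at zero, so $u_j^2-\|v_j\|^2$ is conserved. If initially $u_j>\|v_j\|$ for all $j$, then every $u_j$ stays positive and $f$ stays convex in $x$.

Let $x_1$ lie in the interior of the convex hull of the other inputs, with $y_1=1$ and all other labels zero. By convexity, $f(x_1)\le f(x_i)$ for some $i>1$. Hence $(f(x_1)-1)^2+f(x_i)^2\ge1/2$. On the other hand, $m$ ReLUs fit the data by piecewise linear interpolation along a generic direction. ∎

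Thus, under gradient flow, a ReLU network can start in an open region from which no added neurons can rescue it. Under Assumption 1, with $m\ge d+1$ generic inputs, no such region exists.

## 6 Examples

**Example 1** *(Activations).* The sigmoid $s$ is transcendental over $\mathbb R(z)$ and satisfies $s'=s-s^2$. For $\sigma=s$ and for SiLU, $\sigma=zs$, the functions $1,\sigma,\sigma'$ are polynomials in $s$ of degrees $0,1,2$. They are therefore independent over $\mathbb R[z]$. The same argument applies to tanh.

For softplus, a relation involving $\sigma$ would make $\log(1+e^z)$ meromorphic on $\mathbb C$. This is impossible because its derivative has nonzero residues. The remaining functions $1$ and $\sigma'=s$ are independent.

For GELU, $\sigma=z\Phi$ with $\Phi$ the Gaussian distribution function. A relation $p\sigma+q\sigma'+h=0$ reads $(zp+q)\Phi+zq\Phi'+h=0$. Letting $z\to-\infty$ gives $h=0$. Letting $z\to+\infty$ then gives $zp+q=0$, and so $q=p=0$.

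**Example 2** *(A weak neuron selects the solution).* In Theorem 1, let $m\ge d+1$, and let the last hidden layer have at least $m+1$ neurons. Then $\{L<\epsilon^2\}$ is connected for every $\epsilon>0$ (Appendix D). So any two points outside $Z$ with loss below $\epsilon^2$ are joined by a schedule of amplitude at most $C\epsilon$, however different their predictions are on new inputs. A neuron that is always weak and is finally switched off can still have a large effect on the trained network.

**Example 3** *(The order of six examples).* Let $d_y=1$. Take three generic inputs and include each twice, with labels $+1$ and $-1$. Add no neuron, and run single-example gradient steps on the logistic loss. A step on $(x_i,y)$ adds $\eta y(1+e^{yf(x_i;\theta)})^{-1}X_{x_i,1}$. As $\eta\to0$, repeating this step follows the flow of $yX_{x_i,1}$ up to a change of time.

By Theorem 1 and (F2), the order of the six examples alone can bring any $\theta_0\notin Z$ arbitrarily close to any point of $\theta_0+S$, once $\eta$ is small. In particular, it can set every weight above the first layer.

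## 7 Related work

Sohl-Dickstein and Kawaguchi (2019) showed that auxiliary parameters can remove bad local minima simply by moving them to infinity. Liang, Sun and Srikant (2019) also removed decreasing paths to infinity, using specially regularized networks whose width grows with the sample size. Those results describe a modified landscape. Ours describe where the weights of the original network can go.

The Lie-algebraic view of training is not new. Li et al. (2022) related commuting gradient fields to mirror descent. Marcotte et al. (2023) characterized conservation laws through the Lie algebra of the gradient fields, and proved that the known laws are complete for shallow linear and ReLU networks. Zhao et al. (2025) identified invariant manifolds of training with unions of orbits and classified them for two-layer networks. The last two works are the closest to ours, and both quantify over all datasets. To our knowledge, Theorem 1 is the first result that determines the generic orbit for standard networks of arbitrary depth and width on a fixed finite training set. Theorem 2 transfers such all-dataset descriptions to $d+2$ inputs.

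Steering a learner through its data has been studied as optimal control (Lessard et al., 2019), as label synthesis (Liu et al., 2021), and as an attack through data ordering (Shumailov et al., 2021). Example 3 shows that, given enough small steps, ordering alone can have essentially unlimited power.

Linear independence of the parameter derivatives of a network belongs to the study of identifiability (Sussmann, 1992; Fefferman, 1994; Fukumizu, 1996). Testing controllability along a reference trajectory is classical (Silverman and Meadows, 1967; Coron, 1992). Our contribution to the method is the rescaling in $\kappa$ that joins these two ideas. Connectivity of sublevel sets, used in Example 2, was proved under other hypotheses by Nguyen (2019).

## 8 Conclusion

We proved that one added neuron can steer backpropagation between almost any two points of a smooth fully connected network, subject only to the span of the inputs. Three samples suffice at any depth and width. For arbitrary analytic architectures with a sigmoid or tanh first layer, one neuron and $d+2$ inputs can approximate the effect of any training data. The length of the shortest schedule and an exact description of the exceptional set $Z$ remain open.

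## References

- Agrachev, A. and Sachkov, Y. (2004). *Control Theory from the Geometric Viewpoint.* Springer.
- Chow, W.-L. (1939). Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.*
- Coron, J.-M. (1992). Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems.*
- Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS.*
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana.*
- Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks.*
- Kawaguchi, K. and Kaelbling, L. P. (2020). Elimination of all bad local minima in deep learning. *AISTATS.*
- Lessard, L., Zhang, X. and Zhu, X. (2019). An optimal control approach to sequential machine teaching. *AISTATS.*
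- Li, Z., Wang, T., Lee, J. and Arora, S. (2022). Implicit bias of gradient descent on reparametrized models. *NeurIPS.*
- Liang, S., Sun, R., Lee, J. and Srikant, R. (2018). Adding one neuron can eliminate all bad local minima. *NeurIPS.*
- Liang, S., Sun, R. and Srikant, R. (2019). Revisiting landscape analysis in deep neural networks. arXiv:1912.13472.
- Liu, W. et al. (2021). Iterative teaching by label synthesis. *NeurIPS.*
- Marcotte, S., Gribonval, R. and Peyré, G. (2023). Abide by the law and follow the flow. *NeurIPS.*
- Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan.*
- Nguyen, Q. (2019). On connected sublevel sets in deep learning. *ICML.*
- Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica.*
- Shumailov, I. et al. (2021). Manipulating SGD with data ordering attacks. *NeurIPS.*
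- Silverman, L. and Meadows, H. (1967). Controllability and observability in time-variable linear systems. *SIAM J. Control.*
- Sohl-Dickstein, J. and Kawaguchi, K. (2019). Eliminating all bad local minima from loss landscapes without even adding an extra unit. arXiv:1901.03909.
- Sussmann, H. (1973). Orbits of families of vector fields and integrability of distributions. *Trans. AMS.*
- Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks.*
- Zhao, B. et al. (2023). Symmetries, flat minima, and the conserved quantities of gradient flow. *ICLR.*
- Zhao, J., Luo, T. and Zhang, Y. (2025). Architecture induces structural invariant manifolds of neural network training dynamics. Preprint.

# Appendix

## A Proof of Theorem 3

**Lemma 3** *(Rescaling).* *Let $g_1,\dots,g_q$ be vector-valued analytic functions of $(t,z)$ near $(0,s)$. Let $\beta$ be an analytic curve with $\beta(0)=0$ and $\beta'(0)=v$. Suppose that the functions $r\mapsto g_j(0,s+rv)$ are linearly independent over $\mathbb R[r]$. Let $E$ be a finite-dimensional space of scalar analytic germs at $t=0$. Then, for all but finitely many $\kappa$,*
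$$\sum_je_j(t)\,g_j(t,s+\kappa\beta(t))\equiv0,\quad e_j\in E\qquad\Longrightarrow\qquad e_1=\dots=e_q=0.$$

*Proof.* Choose a basis $b_p(t)=t^{k_p}(1+O(t))$ of $E$ with distinct orders $k_p$. We must show that the functions $u_{jp}(t)=b_p(t)g_j(t,s+\kappa\beta(t))$ are linearly independent over $\mathbb R$. Their Taylor coefficients are polynomials in $\kappa$.

The function $\kappa^{k_p}u_{jp}(r/\kappa)$ is analytic in $(r,1/\kappa)$ near $(0,0)$, and at $1/\kappa=0$ it equals $r^{k_p}g_j(0,s+rv)$. These limits are linearly independent by hypothesis. So some maximal minor of the matrix of rescaled Taylor coefficients is nonzero for large $\kappa$.

The rescaling only multiplies rows and columns by powers of $\kappa$. Hence the corresponding minor for the $u_{jp}$ is a nonzero polynomial in $\kappa$. ∎

*Proof of Theorem 3.* Let $c$ be as in the scanning condition. Let $\theta(t)$ follow the field $Y=\nabla_\theta(c\cdot f(x;\theta))$, and let $\xi(t)=(A(t),\alpha(t))$ solve $\dot\xi=-DY^\top\xi$ with $\xi(0)=(A,\alpha)$. For any field $Y'$,
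$$\frac d{dt}\langle\xi,Y'\rangle=\langle\xi,[Y,Y']\rangle .$$
Thus, if $\xi(0)\perp\mathrm{Lie}_{\{x,x'\}}(\theta(0))$, all derivatives of $\omega(t)=\partial_\theta f(x';\theta(t))\,\xi(t)$ vanish at zero.

Put $\gamma=\|\bar x\|^2$, $\kappa=\bar x\cdot\bar x'$, $z_0=V\bar x$, $z_1=V\bar x'$, $p_0=A\bar x$ and $p_1=A\bar x'$. Write
$$(\delta,\psi)=\nabla F_c(z_0,\varphi),\qquad(\mu,\rho)=\nabla^2F_c(z_0,\varphi)\,(p_0,\alpha).$$
These variables obey the closed system
$$\begin{aligned}
\dot z_0&=\gamma\delta,&\dot\varphi&=\psi,&\dot z_1&=\kappa\delta,\\
\dot p_0&=-\gamma\mu,&\dot\alpha&=-\rho,&\dot p_1&=-\kappa\mu,
\end{aligned}\tag{4}$$
and $\omega=\partial_zF(z_1,\varphi)p_1+\partial_\varphi F(z_1,\varphi)\alpha$. We consider (4) for all real $\gamma$ and $\kappa$.

The derivatives $\omega^{(k)}(0)$, $k\ge0$, are linear in the initial value of $(p_0,p_1,\alpha)$. Their coefficients form a matrix $M(\zeta)$ with countably many rows, analytic in $\zeta=(\gamma,\kappa,z_0,z_1,\varphi)$. Let $M^+(\zeta)$ be $M(\zeta)$ together with the rows $\partial_zF(z,\varphi)p_1+\partial_\varphi F(z,\varphi)\alpha$ for $z\in\mathbb Q^n$.

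*Claim: $\ker M(\zeta)=\ker M^+(\zeta)$ for almost every $\zeta$.*

Fix $\gamma$, and fix $(z_0,z_1,\varphi)$ as in the scanning condition. We may assume that the span of the partial derivatives, as functions of $z$, has its largest possible dimension at $\varphi$, since this holds almost everywhere. Choose a basis $g_1,\dots,g_q$ among them. It remains a basis near $\varphi$. By Cramer's rule, the other partial derivatives are combinations of it with coefficients analytic in $\varphi$.

In (4), the equations for $(z_0,\varphi,p_0,\alpha)$ do not involve $\kappa$, and those for $(p_0,\alpha)$ are linear. Moreover,
$$z_1(t)=z_1(0)+\kappa\beta(t),\quad\beta(t)=\int_0^t\delta,\qquad p_1(t)=p_1(0)-\kappa\int_0^t\mu .$$
Hence there is a finite-dimensional space $E$ of germs, independent of $\kappa$ and of the initial $(p_0,p_1,\alpha)$, such that for all $z$,
$$\partial_zF(z,\varphi(t))\,p_1(t)+\partial_\varphi F(z,\varphi(t))\,\alpha(t)=\sum_je_j(t)\,g_j(z,\varphi(t)),\qquad e_j\in E.\tag{5}$$

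At $z=z_1(t)$, the left side of (5) is $\omega(t)$. By Lemma 3, for all but finitely many $\kappa$, the identity $\omega\equiv0$ forces every $e_j$ to vanish. Then (5) at $t=0$ shows that the initial vector lies in $\ker M^+$. The set where the kernels differ is Borel, so Fubini's theorem proves the claim.

Each of $M$ and $M^+$ attains its maximal rank almost everywhere, so the two maximal ranks agree. Let $B$ be a nonzero minor of $M$ of that size, or $B=1$ if the size is zero. Wherever $B\ne0$, the two matrices have equal rank and hence equal kernels. This gives (2) for rational $z$, and by continuity for all $z$. ∎

## B Proof of Lemma 1

### B.1 Fully connected networks

*One neuron.* Let $K$ be a field generated over $\mathbb R$ by finitely many analytic functions of $r\in\mathbb R$. Let $h$ be a nonconstant analytic curve. We claim that for almost every $(u,b)$, the function $z=u\cdot h+b$ is nonconstant and $1,\sigma(z),\sigma'(z)$ are linearly independent over $K$.

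Choose $r_0$ with $h'(r_0)\ne0$. Fix any $s\in\mathbb R$ and any $u_0$ with $u_0\cdot h'(r_0)\ne0$, and consider
$$z=s+\kappa\,u_0\cdot(h(r)-h(r_0)).$$
Apply Lemma 3 to $1,\sigma,\sigma'$, with $t=r-r_0$ and with $E$ the polynomials of degree at most $D$ in the generators of $K$. Assumption 1 supplies its hypothesis. Letting $D$ range over the integers and clearing denominators, we get independence over $K$ for all but countably many $\kappa$. The exceptional set of $(u,b)$ is a countable union of zero sets of analytic functions, so it is Borel. Fubini's theorem in polar coordinates for $u$ proves the claim.

*All neurons.* Set $z^1=s+rv$, and $z^{l+1}=W^{l+1}\sigma(z^l)+b^{l+1}$ for $l\le H$. Let $K_0=\mathbb R(r)$, and let $K_l$ be generated over $K_{l-1}$ by all $\sigma(z^l_j)$ and $\sigma'(z^l_j)$.

Apply the claim to one neuron at a time, taking for $K$ the field generated by $r$ and the functions $\sigma,\sigma'$ of all earlier neurons. It follows that for almost every $(s,v,\varphi)$ and every $l$, the functions
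$$1,\qquad\sigma(z_j^l),\qquad\sigma'(z_j^l)\qquad(j\text{ in layer }l)\tag{6}$$
are linearly independent over $K_{l-1}$. We may also assume that all weights are nonzero.

Suppose that a combination of the partial derivatives of $F$ with coefficients in $\mathbb R[r]$ vanishes on the line. Arrange the coefficients as a vector $p^1$ for $z$, matrices $P^l$ for $W^l$, and vectors $p^l$ for $b^l$. By the chain rule, the combination equals $\zeta^{H+1}$, where
$$\zeta^1=p^1,\qquad\zeta^{l+1}=P^{l+1}\sigma(z^l)+p^{l+1}+W^{l+1}\big(\sigma'(z^l)\odot\zeta^l\big).$$
The entries of $\zeta^l$ lie in $K_{l-1}$. By the independence of (6), $\zeta^{l+1}=0$ implies $P^{l+1}=0$, $p^{l+1}=0$ and $\zeta^l=0$. Descending from $l=H$, all coefficients vanish.

So all partial derivatives are independent over $\mathbb R[r]$ on the line, for almost every $(s,v,\varphi)$. In particular, they are independent as functions of $z$ for almost every $\varphi$.

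*The direction of the line.* Take $c=e_1$. It remains to show that the analytic map $(z_0,z_1,\varphi)\mapsto(z_1,\nabla_zF_c(z_0,\varphi),\varphi)$ pulls null sets back to null sets. For this it suffices that $\det\nabla_z^2F_c\not\equiv0$.

Set $W^2=\epsilon e_1\mathbf 1^\top$, and choose the later parameters so that $F_c=\chi(\epsilon\sum_j\sigma(z_j))$ with $\chi'(0)\ne0$. Then
$$\nabla_z^2F_c=\epsilon\chi'(0)\operatorname{diag}(\sigma''(z_j))+O(\epsilon^2).$$
Since $\sigma''\not\equiv0$, this matrix is invertible for suitable $z$ and small $\epsilon\neq0$. ∎

### B.2 Arbitrary architectures

Let $\mathcal Q=\{q\in\mathbb Z^n:\partial_zF\,q\equiv0\}$. Choose $c$ outside countably many proper subspaces, so that $q\cdot\nabla_zF_c\not\equiv0$ for every $q\in\mathbb Z^n\setminus\mathcal Q$. For almost every $(z_0,\varphi)$, the vector $v=\nabla_zF_c(z_0,\varphi)$ then satisfies
$$q\in\mathbb Z^n,\ \ q\cdot v=0\quad\Longrightarrow\quad q\in\mathcal Q.\tag{7}$$
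If $v_j=0$, then $F$ does not depend on $z_j$, and we discard that coordinate.

Let $g$ be a real linear combination of the partial derivatives at this $\varphi$. Since $\sigma'$ is a polynomial in $\sigma$, the function $g$ is an analytic function of $\sigma(z)$, including at the corners of the range of $\sigma$. So when all $\operatorname{sign}(v_j)z_j$ are large, $g$ has an absolutely convergent expansion
$$g(z)=\sum_\nu g_\nu e^{-\varrho\,\nu\cdot z},\qquad\nu\in\mathbb Z^n,\quad\nu_jv_j\ge0,$$
with $\varrho=1$ for the sigmoid and $\varrho=2$ for tanh.

The derivative of $g$ along each $q\in\mathcal Q$ vanishes, so only exponents $\nu\perp\mathcal Q$ occur. By (7), distinct such exponents have distinct values of $\nu\cdot v$. Only finitely many of these values lie below any given bound.

Any relation over $\mathbb R[r]$ on the line has the form $\sum_kr^kg^{(k)}(z_1+rv)=0$, with finitely many such functions $g^{(k)}$. Suppose that some $g^{(k)}$ is nonzero. Among the exponents that occur, take the $\nu$ with the smallest $\nu\cdot v$. Divide the relation by $e^{-\varrho\nu\cdot(z_1+rv)}$ and let $r\to\infty$. All other terms decay exponentially, so the nonzero polynomial $\sum_kg_\nu^{(k)}r^k$ tends to zero. This is impossible.

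Hence every $g^{(k)}$ vanishes on $\mathbb R^n$. For an independent family of partial derivatives, all coefficients of the relation are therefore zero. ∎

## C Proof of Theorem 2

*Statement 1.* Let $\mathcal X_0=\{x_1,\dots,x_{d+1}\}$, which is generically affinely independent. By Theorem 3 and Lemma 1, for $\theta$ outside a closed null set, every $(A,\alpha)\perp\mathrm{Lie}_{\mathcal X_0}(\theta)$ satisfies (2) for each $x'\in\mathcal X_0$. Affine combinations give (2) for every $x'\in\mathbb R^d$. Taking $z=V\bar x'$ shows that $(A,\alpha)\perp X_{x',k}(\theta)$.

Thus all fields $X_{x',k}$ lie in $\mathrm{Lie}_{\mathcal X_0}$ on an open set of full measure. Where $\mathrm{Lie}_{\mathcal X_0}$ has its maximal dimension $q$, it is an involutive distribution, so it contains their brackets too. Hence $\mathrm{Lie}_{\mathcal X_0}=\mathrm{Lie}=\mathrm{Lie}_{\mathbb R^d}$ almost everywhere, and all three have maximal dimension $q$.

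*Statement 2.* Let $Z_0=\{\dim\mathrm{Lie}_{\mathcal X_0}<q\}$ and $Z=\{\dim\mathrm{Lie}<q\}\subset Z_0$. Decompose $Z_0$ as in (F3). Call a hypersurface $\Sigma$ of this decomposition a *wall* if $X_{x,k}$ is tangent to it for all $x\in\mathbb R^d$ and all $k$.

If $\Sigma$ is not a wall, then for almost every $x_{d+2}$ some $X_{x_{d+2},k}$ is transverse to $\Sigma$ on a dense subset of $\Sigma$, by analyticity. There are only countably many $\Sigma$, and they do not depend on $x_{d+2}$, so we may assume this for all of them. Since $Z$ is null and invariant, the sweeping principle shows that $Z\cap\Sigma$ is a proper analytic subset of $\Sigma$. Therefore $Z$ is covered by walls and by countably many submanifolds of codimension at least two.

Let $\theta_0\notin Z_0$. By (F1), $\mathcal O=\mathcal O(\theta_0)$ is a connected analytic manifold of dimension $q$. It meets no wall. Otherwise, an open piece of $\mathcal O$ would lie in $Z_0$, and analytic continuation would give $\mathcal O\subset Z_0$.

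The orbits of dimension $q$ foliate an open set of full measure. Apply Sard's theorem in countably many foliation charts. It shows that almost every local leaf is transverse to each of the submanifolds of codimension at least two. The union of the orbits through the exceptional local leaves is null, since it is obtained from them by countably many changes of chart. Hence, for almost every $\theta_0$, the set $Z\cap\mathcal O$ has codimension at least two in $\mathcal O$.

It follows that $\mathcal O\setminus Z$ is connected and dense in $\mathcal O$. On it, the Lie span of the training fields is the whole tangent space. By (F2), a concatenation of their flows leads from $\theta_0$ to within $\delta/2$ of $\theta^*$. Lemma 2, with $\epsilon$ large enough, turns this concatenation into the required schedule. ∎

## D Connectivity in Example 2

Let $\mathcal B$ be the set of hidden-layer parameters for which the matrix of last-layer activations on the $m$ inputs has rank below $m$. For continuous non-polynomial $\sigma$, one hidden layer of $m$ neurons interpolates arbitrary values at any $m$ distinct points (Pinkus, 1999, Theorem 5.1). Generic weights keep distinct inputs distinct in every layer. Hence each $m\times m$ minor of the activation matrix is a nonzero analytic function.

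Suppose that $\mathcal B$ contains a hypersurface $\Sigma$. Every neuron of layer $H$ is omitted by some minor. By the sweeping principle, all parameter directions of layer $H$ are then tangent to $\Sigma$. So, at the lower-layer parameters occurring in $\Sigma$, the rank is deficient for every choice of layer $H$. Two inputs must therefore have equal activations in layer $H-1$. After shrinking $\Sigma$, the pair is fixed.

If these two inputs have equal activations in a layer $l\ge1$, each neuron of that layer gives a nonzero analytic function that vanishes on $\Sigma$ and ignores the other neurons of the layer. There are at least two neurons, so the same argument shows that the activations are equal in layer $l-1$. Descending to $l=0$ contradicts the distinctness of the inputs. By (F3), the complement of $\mathcal B$ is connected.

Over each point of this complement, the output-layer parameters with $L<\epsilon^2$ form a convex set. That set contains the minimum-norm interpolant, which varies continuously. So the part of $\{L<\epsilon^2\}$ above the complement of $\mathcal B$ is connected. It is dense in the open set $\{L<\epsilon^2\}$, which is therefore connected as well. ∎
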